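# An Order Barrier for the Decrease Achieved by Runge-Kutta Methods in Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Runge-Kutta methods for the gradient system have been proposed for optimization because they follow its trajectory more accurately than the backward Euler method. We ask what this accuracy costs in objective value, and compare the decrease a method achieves with the best decrease at the same distance from the initial point. Over all differentiable convex functions and all sequences of time steps, every Runge-Kutta method of order at least two has a strictly smaller worst-case ratio than backward Euler. Yet singly diagonally implicit methods of any prescribed order come arbitrarily close to it. For one step on a convex quadratic model, the least worst-case loss of such a method with $s$ stages and any fixed order $p\ge2$ on the model has exact order $(\log s)^4/s^8$. We also show that the two parameter values of Luo's LRKOPT method have opposite strengths, and determine the sharp ratio of one of them on indefinite models that pass its definiteness test.

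*Mathematics subject classification:* 65K05, 90C25, 65L06.

*Key words:* Runge-Kutta method, Order barrier, Gradient system, Trust region, Unconstrained optimization.

## 1. Introduction

We study methods that approach the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

by discretizing the gradient system

$$\frac{dx}{dt}=g(x),\qquad g=-\nabla f. \tag{1.2}$$

Applied to the linearization of (1.2), the backward Euler method gives the Levenberg-Marquardt step, or IMPBOT step [3]. Luo [6] replaced it by a second order singly diagonally implicit Runge-Kutta (SDIRK) formula, on the ground that this follows the linearized trajectory better. The result is the LRKOPT method. The requirements of B-stability and L-stability leave it two values of the diagonal coefficient,

$$r_\pm=1\pm\sqrt2/2 .$$

A backward Euler step on a convex function has a property that the replacement gives up: no point at the same distance has a lower value. It is therefore natural to ask *how much of the best decrease at the same distance must be sacrificed for higher order*.

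Fractions of the best decrease are a standard measure for trust region steps [7], and Yuan [14] proved the fraction $1/2$ for truncated conjugate gradients on convex quadratics. The closest work is that of Wei, Zhu and Xia [13], whose same-radius ratio we adopt. For projected gradient descent on convex functions with $L$-Lipschitz gradient, they obtain the sharp ratio $0.839\ldots$ for the step $1/L$, and the bound $1/2$ for variable steps at most $1/L$. They also show that the exact trajectory has ratio below one. For Runge-Kutta methods, the work known to us concerns dissipation of $f$ [4, 8, 11, 15] and does not make this comparison.

Our answer has three parts.

1. On convex functions, with arbitrary time steps, every method of order at least two is strictly worse than backward Euler in the worst case (Theorem 3.3). This resembles the order barrier of Bolley and Crouzeix for positivity [1]. Here, however, SDIRK methods of every order make the gap arbitrarily small (Theorem 3.4).
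2. For one step on a convex quadratic model, the least loss with $s$ SDIRK stages has exact order $(\log s)^4/s^8$, for every fixed order $p\ge2$ on the model (Theorem 4.4).
3. The fully implicit formula with $r_+$ keeps more than $77\%$ of the best decrease on every convex function, while that with $r_-$ has no guarantee (Theorem 3.5). On indefinite models that pass the test of [6], the roles are reversed (Theorem 4.5).

Section 2 defines the ratios and constructs the high order methods. Section 3 treats convex functions and Section 4 treats the quadratic model. Section 5 compares the constants. The norm $\|\cdot\|$ is Euclidean throughout.

## 2. The Methods

A Runge-Kutta method $\mathcal M$ with coefficients $A=(a_{ij})$ and $b$ takes the step

$$Y_i=x_k+h\sum_{j=1}^s a_{ij}g(Y_j),\qquad x_{k+1}=x_k+h\sum_{i=1}^s b_ig(Y_i). \tag{2.1}$$

We assume $\sum b_i=1$ and write $c_i=\sum_j a_{ij}$. Order two means that also $\sum b_ic_i=1/2$. The method is SDIRK if $A$ is lower triangular with constant diagonal $r>0$. The formulas of [6] are

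$$A=\begin{bmatrix}r&0\\1-2r&r\end{bmatrix},\qquad b=\Big[\frac12,\frac12\Big]^T,\qquad r=r_\pm, \tag{2.2}$$

and both values of $r$ satisfy $2r^2=4r-1$.

A *run* is a finite sequence $x_0,\dots,x_N$ generated by (2.1), with a freely chosen $h>0$ at each step. Put

$$D^\star=f(x_0)-\min\{f(y):\|y-x_0\|\le\|x_N-x_0\|\},\qquad \kappa(\mathcal M)=\inf\frac{f(x_0)-f(x_N)}{D^\star}. \tag{2.3}$$

The infimum is over all dimensions, all continuously differentiable convex $f$, and all runs with $D^\star>0$.

An SDIRK stage evaluates the map $\Gamma_{rh}$, where $U=\Gamma_\tau(w)$ denotes the solution of $U=g(w+\tau U)$. Up to sign this is the Yosida approximation of $\nabla f$, and we use the following facts.

**Theorem 2.1.** (Brezis [2, Chapter II]) *Let $f$ be convex and continuously differentiable. Then $\Gamma_\tau$ is well defined for every $\tau>0$ and has Lipschitz constant $1/\tau$. Moreover $\|\Gamma_\tau(w)\|$ is nonincreasing in $\tau$.*

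We now construct methods of high order that stay close to backward Euler. The exact solution $X(h)$ is the backward Euler image of $X(h)-hX'(h)$, and this point differs from $X(0)$ only by terms of order two and higher. We estimate the difference from slopes sampled on the much longer time scale $rh$, so that they enter with small weights. The slopes are computed by the diagonal iteration of van der Houwen and Sommeijer [5].

**Algorithm 2.2.** *One step of the method $\mathcal M_{p,r}$ from the point $x$*

**Step 0: Coefficients.** Take an integer $p\ge2$, a number $r\ge2$, and $M=p+1+\lceil2r\log r\rceil$. Let $L_1,\dots,L_p$ be the Lagrange polynomials for the nodes $1,\dots,p$, and put

$$\alpha_{ij}=\int_0^iL_j(t)\,dt,\qquad \beta_j=\int_0^1L_j(t/r)\,dt-L_j(1/r).$$

**Step 1: Sample the slopes.** Set $U_i^0=\Gamma_{rh}(x)$ for $1\le i\le p$. With $\delta_{ij}$ the Kronecker symbol, compute

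$$U_i^m=\Gamma_{rh}\Big(x+rh\sum_j(\alpha_{ij}-\delta_{ij})U_j^{m-1}\Big),\qquad m=1,\dots,p-1 .$$

**Step 2: Correct the starting point.** Set $w=x+h\sum_j\beta_jU_j^{p-1}$.

**Step 3: Approximate a backward Euler step.** Set $V_0=0$ and compute

$$V_m=\Gamma_{rh}\big(w+(1-r)hV_{m-1}\big),\qquad m=1,\dots,M.$$

Return $x_+=w+(1-r)hV_{M-1}+rhV_M$.

This is an SDIRK method with diagonal $r$. Its output is its last stage, so $V_M=g(x_+)$.

## 3. Analysis on Convex Functions

Our benchmark is

$$\kappa_*=1-e^{-\omega},\qquad \omega=\min_{u>0}\Big\{u+\frac1u\arccos^2\Big(\frac{e^{-u}}2\Big)\Big\}. \tag{3.1}$$

The minimum exists because the expression tends to infinity at both ends. Numerically, $\omega\approx2.8789$ and $\kappa_*\approx0.9438$.

The first lemma covers inexact backward Euler steps. Its hypotheses are relative error criteria of the kind used in [10, 12].

**Lemma 3.1.** *Let $0\le\sigma<1$ and $0\le\theta<1$. Suppose that for each step of a sequence $x_0,\dots,x_N$, with $d=x_k-x_{k+1}$, there are a vector $v$ and a number $h>0$ such that $\|v-d\|\le\sigma\|d\|$ and*

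$$h[f(x_{k+1})-f(z)]\le v^T(x_{k+1}-z)+\theta\,v^Td\qquad\text{for all }z. \tag{3.2}$$

*Then*

$$f(x_0)-f(x_N)\ge(1-\theta)(1-e^{-\omega_\sigma})D^\star,\qquad \omega_\sigma=\frac{1-\sigma}{\omega^{-1}+2\sigma}.$$

*Proof.* Discard the steps with $d=0$. For the others $v^Td\ge(1-\sigma)\|d\|^2>0$, and (3.2) with $z=x_k$ gives

$$h[f(x_k)-f(x_{k+1})]\ge(1-\theta)v^Td>0. \tag{3.3}$$

Let $y$ attain the minimum in (2.3). We may assume $f(y)<f(x_N)$, and we translate so that $y=0$ and $f(y)=0$. Then $F_k=f(x_k)>0$ and $D^\star=F_0$.

Taking $z=0$ in (3.2) gives $0<hF_{k+1}\le v^Tx_{k+1}+\theta v^Td$. In particular $v^Tx_k>0$, and with (3.3) we obtain

$$\frac{F_{k+1}}{F_k}\le\theta+(1-\theta)q_k,\qquad q_k=\frac{v^Tx_{k+1}}{v^Tx_k}<1 .$$

If some $q_k\le0$, then $F_N\le\theta F_0$ and we are done. Otherwise we use repeatedly the inequality

$$(\theta+(1-\theta)q)(\theta+(1-\theta)q')\le\theta+(1-\theta)qq',\qquad q,q'\in[0,1],$$

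whose two sides differ by $\theta(1-\theta)(1-q)(1-q')$. It gives $F_N/F_0\le\theta+(1-\theta)\prod q_k$. It remains to show that $-\log\prod q_k\ge\omega_\sigma$.

Let $z$ move along the polygon through $x_0,\dots,x_N$. On each edge $v^Tz>0$, so $z\ne0$. Parametrize the polygon by $d\ell=\|dz\|/\|z\|$, and let $\Lambda$ be its total length in this parameter. Let $\gamma$ be the angle between $z$ and the current $d$. Then $\log\|z\|$ has derivative $-\cos\gamma$, and $z/\|z\|$ moves with speed $\sin\gamma$.

Since $0<v^Tz\le\|d\|\|z\|(\cos\gamma+\sigma)$, on each edge we have

$$-\frac{d}{d\ell}\log v^Tz=\frac{\|z\|\,v^Td}{\|d\|\,v^Tz}\ge\frac{1-\sigma}{\cos\gamma+\sigma}.$$

Put $u=\log(\|x_0\|/\|x_N\|)=\int\cos\gamma\,d\ell$. Integration and the Cauchy-Schwarz inequality yield

$$-\log\prod q_k\ge\frac{(1-\sigma)\Lambda^2}{u+\sigma\Lambda}. \tag{3.4}$$

The angle $\psi$ between $x_0$ and $x_N$ is at most $\int\sin\gamma\,d\ell$, so $u^2+\psi^2\le\Lambda^2$. The condition $\|x_N-x_0\|\ge\|x_0\|$ reads $\cos\psi\le e^{-u}/2$. Hence $u\le\Lambda^2/\omega$, by (3.1) if $u>0$ and trivially otherwise.

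The polygon has Euclidean length at least $\|x_0\|$, so

$$\Lambda\ge\int_0^{\|x_0\|}\frac{dt}{\|x_0\|+t}=\log2>\frac12 .$$

Thus $(u+\sigma\Lambda)/\Lambda^2\le\omega^{-1}+2\sigma$, and (3.4) completes the proof. ∎

**Lemma 3.2.** *The method $\mathcal M_{p,r}$ has order at least $p$. There is a constant $C_p$ such that, for all sufficiently large $r$ (depending only on $p$), all continuously differentiable convex $f$ and all $h>0$,*

$$\|h\nabla f(x_+)-(x-x_+)\|\le\frac{C_p}r\|x-x_+\|. \tag{3.5}$$

*Proof.* For the order, fix $r$ and a smooth vector field $g$, and let $X$ be the exact solution starting at $x$. As $h\to0$, the local solution map $\Gamma_{rh}$ has a bounded Lipschitz constant. The slopes $U_i=X'(irh)$ satisfy

$$U_i=\Gamma_{rh}\big(X(irh)-rhU_i\big),\qquad X(irh)=x+rh\sum_j\alpha_{ij}U_j+O(h^{p+1}).$$

Initially $U_i^0-U_i=O(h)$, and each sweep of Step 1 gains one power of $h$. Hence $U_i^{p-1}-U_i=O(h^p)$. By polynomial interpolation of $X'$,

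$$w=X(h)-hX'(h)+O(h^{p+1}).$$

The slope $V=X'(h)$ satisfies $V=\Gamma_{rh}(X(h)-rhV)$, so Step 3 gives $V_m-V=O(h^{\min(m,p+1)})$. Since $M\ge p+1$, we obtain $x_+=X(h)+O(h^{p+1})$.

Now let $f$ be convex and $h$ arbitrary. Put $\gamma=\|\Gamma_h(x)\|$, and let $C$ denote constants depending only on $p$. Theorem 2.1 gives $\|U_i^0\|\le\gamma$ and

$$\|U_i^m\|\le\gamma+\sum_j|\alpha_{ij}-\delta_{ij}|\,\|U_j^{m-1}\| .$$

Therefore $\|U_i^{p-1}\|\le C\gamma$. Since $|\beta_j|\le C/r$, we have $\|w-x\|\le Ch\gamma/r$.

The iteration in Step 3 is a contraction with factor $1-1/r$. Its fixed point is $V_*=\Gamma_h(w)$, and $\|V_*-\Gamma_h(x)\|\le C\gamma/r$. By the choice of $M$, both $V_{M-1}$ and $V_M$ lie within $C\gamma/r^2$ of $V_*$. Consequently

$$\|x_+-x-hV_M\|=\|w-x+(r-1)h(V_M-V_{M-1})\|\le Ch\gamma/r ,$$

and $\|x_+-x\|\ge(1-C/r)h\gamma$. As $V_M=-\nabla f(x_+)$, this proves (3.5). ∎

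We now prove the barrier. The idea is to bend a worst-case function slightly near the stages of one step. A second order method is then deflected to the unfavorable side of the worst-case trajectory.

**Theorem 3.3.** *Every Runge-Kutta method satisfies $\kappa(\mathcal M)\le\kappa_*$, and the backward Euler method attains equality. Every Runge-Kutta method of order at least two satisfies*

$$\kappa(\mathcal M)<\kappa_* .$$

*Both upper bounds hold already for $C^\infty$ convex functions on $R^2$ with Lipschitz gradient.*

*Proof.* Backward Euler satisfies (3.2) with $v=d$ and $\sigma=\theta=0$, so its ratio is at least $\kappa_*$. We turn to the upper bounds.

*The test functions.* Use polar coordinates $(\rho,\psi)$ with unit vectors $e_\rho,e_\psi$. Let $S$ be the sector $\rho>0$, $-\pi/12<\psi<7\pi/12$, and let $x_0=(1,0)$. Let $H$ be smooth on the closed angular interval, with

$$H(0)=1,\qquad H>0,\qquad H'<0,\qquad H+H''>0. \tag{3.6}$$

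The function $f=\rho H(\psi)$ has gradient $He_\rho+H'e_\psi$ and Hessian $\rho^{-1}(H+H'')e_\psi e_\psi^T$, so it is convex on $S$. The supremum of its tangent planes extends it to a Lipschitz convex function on $R^2$ with $f(0)=0$. Along (1.2) the angle increases, and

$$\frac{d\log\rho}{d\psi}=\frac H{H'}. \tag{3.7}$$

We may use this $f$, and we may finish a run with a compact piece of exact trajectory in $S$. Indeed, the method converges to that piece as its steps shrink. Next, mollifications of $f$ are smooth and convex and have Lipschitz gradients. They converge to $f$ uniformly on $R^2$, and in $C^2$ on compact subsets of $S$. All these gradients are uniformly bounded, so for short steps every solution of the stage equations lies near the current point, where the equations are a contraction. A fixed finite run therefore converges under mollification, and so does the ratio in (2.3).

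*The first bound.* Let $u_*$ attain the minimum in (3.1), and put

$$\psi_*=\arccos(e^{-u_*}/2),\qquad \chi=\psi_*/u_* .$$

Then $\omega=u_*+\chi\psi_*$. Take $H=e^{-\chi\psi}$, and write $g_0$ for the corresponding vector field. By (3.7), its trajectory $X$ from $x_0$ is the spiral on which

$$I:=\psi+\chi\log\rho$$

vanishes. At $\psi=\psi_*$ we have $\rho=2\cos\psi_*$, so the distance from $x_0$ is one. Thus $D^\star\ge f(x_0)-f(0)=1$, while the decrease is $1-e^{-\omega}$. This proves $\kappa(\mathcal M)\le\kappa_*$.

*The strict bound.* Choose a smooth compactly supported function $\phi$ and a number $\delta>0$ such that

$$\phi(0)=\phi(1)=0,\qquad \phi'(c_i)=-\delta\ \text{ for all }i,\qquad |\phi''|\le\tfrac12 .$$

This is possible by prescribing finitely many values and derivatives and then scaling. For small $\epsilon>0$, the function

$$H=e^{-\chi\psi}+\epsilon^2\phi(\psi/\epsilon)$$

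satisfies (3.6), and the Hessian of $f$ is bounded near $x_0$ uniformly in $\epsilon$.

Take one step with $h=\epsilon/\chi$. Since $g_0(x_0)=(-1,\chi)$, the stages satisfy $Y_i=x_0+c_ihg_0(x_0)+O(\epsilon^2)$ and have angles $c_i\epsilon+O(\epsilon^2)$. With $e_2=(0,1)$, it follows that

$$g(Y_i)=g_0(x_0)+c_ih\,g_0'(x_0)g_0(x_0)+\delta\epsilon\,e_2+O(\epsilon^2).$$

The conditions $\sum b_i=1$ and $\sum b_ic_i=1/2$ give

$$x_1=X(h)+\frac{\delta\epsilon^2}{\chi}e_2+O(\epsilon^3).$$

Since $\nabla I(x_0)=(\chi,1)$, we obtain

$$I(x_1)=\frac{\delta\epsilon^2}\chi+O(\epsilon^3),\qquad \psi(x_1)=\epsilon+O(\epsilon^2). \tag{3.8}$$

From $x_1$, follow the exact trajectory of $f$ until $\psi=\psi_*$. By (3.7),

$$\frac{dI}{d\psi}=\frac{H'+\chi H}{H'}=-\frac\epsilon\chi\phi'(\psi/\epsilon)+O(\epsilon^2),$$

and this derivative vanishes outside an interval of length $O(\epsilon)$. The total change in $I$ is therefore

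$$\frac{\epsilon^2}\chi\phi(1+O(\epsilon))+O(\epsilon^3)=O(\epsilon^3).$$

By (3.8), the final value of $I$ is positive when $\epsilon$ is small. At the final point $\rho=e^{-u_*+I/\chi}>2\cos\psi_*$, so its distance from $x_0$ exceeds one and $D^\star\ge1$. The decrease is $1-e^{-\omega+I/\chi}$, which is positive and less than $\kappa_*$. ∎

The last example uses one step followed by much shorter ones. We make no claim about runs with a constant time step.

**Theorem 3.4.** *For every $p\ge2$ there is a constant $C_p'$ such that $\kappa(\mathcal M_{p,r})\ge\kappa_*-C_p'/r$ for all sufficiently large $r$. Hence the supremum of $\kappa$ over SDIRK methods of order at least $p$ equals $\kappa_*$, and it is not attained.*

*Proof.* By convexity and Lemma 3.2, Lemma 3.1 applies with $v=h\nabla f(x_+)$, $\theta=0$ and $\sigma=C_p/r$. Since $\omega_\sigma=\omega-O(\sigma)$, the estimate follows. Theorem 3.3 gives the rest. ∎

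Allowing two diagonal values removes the growth in the number of stages. Replace Step 3 by the single stage $x_+=w+hg(x_+)$. The same proofs then apply, with $p^2-p+2$ stages for every $r$.

**Theorem 3.5.** *The method (2.1)-(2.2) satisfies*

$$(1-\sqrt2/8)\kappa_*\le\kappa<\kappa_*\quad\text{for }r=r_+,\qquad\qquad \kappa=-\infty\quad\text{for }r=r_- .$$

*Proof.* Let $r=r_+$ and $\beta=1/(2r)=1-\sqrt2/2$. Put

$$p_i=\nabla f(Y_i),\qquad \bar p=\tfrac12(p_1+p_2),\qquad e=p_1-p_2,\qquad \Delta=Y_1-Y_2 .$$

The stage equations give

$$d=h\bar p,\qquad x_{k+1}=(1-\beta)Y_1+\beta Y_2,\qquad \Delta=-rh(\sqrt2\,\bar p+re).$$

By convexity, for every $z$,

$$\begin{aligned}
f(x_{k+1})-f(z)&\le\tfrac12\sum_{i=1}^2[f(Y_i)-f(z)]+(\tfrac12-\beta)[f(Y_1)-f(Y_2)]\\
&\le\tfrac12\sum_{i=1}^2p_i^T(Y_i-z)+(\tfrac12-\beta)p_1^T\Delta\\
&=\bar p^T(x_{k+1}-z)+\tfrac12(1-\beta)\,e^T\Delta .
\end{aligned}$$

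Moreover $e^T\Delta=\frac h2\|\bar p\|^2-h\|re+\bar p/\sqrt2\|^2$. Thus (3.2) holds with $v=d$ and $\theta=(1-\beta)/4=\sqrt2/8$. Lemma 3.1 and Theorem 3.3 give the first assertion.

For $r=r_-$, take $f(x)=-x+C\max(x-3/4,0)^2$ with $C>0$, and let $x_0=0$ and $h=1$. The stages are $r$ and $1-r$, both below $3/4$, so $x_1=1$. Then $3/4\le D^\star\le1$, whereas $f(x_1)\to\infty$ as $C\to\infty$. ∎

## 4. Analysis on the Quadratic Model

The LRKOPT method applies (2.2) to the gradient system of the model

$$q(\xi)=z^T\xi+\tfrac12\xi^TG\xi,\qquad z=\nabla f(x_k)\ne0,\qquad G=\nabla^2f(x_k).$$

On this linear system an $s$-stage SDIRK method needs one factorization and $s$ solves. Its step is

$$\xi=-h\varphi(hG)z,\qquad \varphi(\mu)=b^T(I+\mu A)^{-1}[1,\dots,1]^T .$$

It has order $p$ *on the model* if $\varphi(\mu)=(1-e^{-\mu})/\mu+O(\mu^p)$. For $\xi\ne0$ define the ratio and the worst-case loss by

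$$E=\frac{q(\xi)}{\min_{\|y\|\le\|\xi\|}q(y)},\qquad \mathcal L(\varphi)=1-\inf_{G\succeq0,\ z}E .$$

Multiplying $q$ by $h$, we may assume $h=1$. For $\nu>0$ and $\mu>-\nu$, put

$$m_\nu(\mu)=(\mu+\nu)\varphi(\mu),\qquad \ell_\nu(\mu)=\frac{(1-m_\nu(\mu))^2}{1+\nu(\mu+\nu)\varphi(\mu)^2}. \tag{4.1}$$

The next lemma rests on the usual Lagrangian bound for the trust region problem [7].

**Lemma 4.1.** *(i) If $G+\nu I\succ0$ and $\ell_\nu\le\bar\ell\le1$ on the spectrum of $G$, then $E\ge1-\bar\ell$.*

*(ii) If $\mu_1,\mu_2\ge0$ and $0\le m_\nu(\mu_1)<1<m_\nu(\mu_2)$, then $\mathcal L(\varphi)\ge\min_i\ell_\nu(\mu_i)$.*

*Proof.* Work in an eigenbasis of $G$, with eigenvalues $\mu_i$. Minimizing $q(y)+\frac\nu2(\|y\|^2-\|\xi\|^2)$ over all $y$ shows that $q\ge-B$ on the ball, where

$$B=\sum_iB_i,\qquad B_i=\frac{z_i^2}2\Big[\frac1{\mu_i+\nu}+\nu\varphi(\mu_i)^2\Big].$$

Direct expansion gives $-q(\xi)=\sum_iB_i(1-\ell_\nu(\mu_i))$, which proves (i).

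For (ii), take $G=\mathrm{diag}(\mu_1,\mu_2)$ and choose $z\neq0$ with

$$\sum_i z_i^2\,\frac{m_\nu(\mu_i)^2-1}{(\mu_i+\nu)^2}=0 .$$

Then $y=-(G+\nu I)^{-1}z$ has norm $\|\xi\|$, and $q(y)=-B$. Hence $1-E$ is a weighted mean of the two numbers $\ell_\nu(\mu_i)$. ∎

**Lemma 4.2.** *Let $\delta=\sup_{\mu\ge0}|1-(1+\mu)\varphi(\mu)|$. Then $\mathcal L(\varphi)\ge\min(\delta,1)^2/80$. If $\delta\le1$, then also $\mathcal L(\varphi)\le\delta^2$.*

*Proof.* The upper bound is Lemma 4.1(i) with $\nu=1$.

Let $0<\eta<\min(\delta,1)$. Since $m_1(0)=1$, continuity gives a point $\mu>0$ with $m_1(\mu)=1\pm\eta$. Take $\nu=1\mp\eta/4$. Then $m_\nu(0)=\nu$, and $m_\nu(\mu)$ lies between $m_1(\mu)$ and $\nu m_1(\mu)$.

Thus $m_\nu(0)$ and $m_\nu(\mu)$ lie in $[0,2]$, on opposite sides of $1$ and at distance at least $\eta/4$ from it. At both points $\ell_\nu\ge(1-m_\nu)^2/(1+m_\nu^2)\ge\eta^2/80$. Now apply Lemma 4.1(ii). ∎

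We need two classical inequalities. Here $T_s$ is the Chebyshev polynomial of degree $s$.

**Theorem 4.3.** (Markov and Chebyshev, see [9]) *If a real polynomial $Q$ of degree at most $s$ satisfies $|Q|\le\delta$ on $[0,1]$, then $|Q'(1)|\le2s^2\delta$, and $|Q(t)|\le\delta\,T_s(1-2t)$ for $t<0$.*

**Theorem 4.4.** *Every $s$-stage SDIRK method with $s\ge2$ and order at least two on the model satisfies*

$$\mathcal L(\varphi)\ge\frac{(\log s)^4}{5120\,s^8}.$$

*Conversely, for every $p\ge2$ and all sufficiently large $s$, there is an $s$-stage SDIRK method of order at least $p$ on the model with*

$$\mathcal L(\varphi)\le C_p\frac{(\log s)^4}{s^8},$$

*where $C_p$ depends only on $p$. For $G\succ0$ its step tends to the Newton step as $h\to\infty$.*

*Proof.* Write $A=rI+N$ and $t=1/(1+r\mu)$. Then

$$(I+\mu A)^{-1}=t\sum_{j<s}\Big(\frac{t-1}r\Big)^jN^j,$$

so $\varphi=tP(t)$ with $\deg P\le s-1$. Every such $P$ occurs: take for $N$ the lower shift matrix and choose $b$ accordingly. Put

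$$Q(t)=1-(1+\mu)\varphi(\mu)=1-\frac{1+(r-1)t}{r}P(t).$$

Then $\deg Q\le s$ and $\delta=\max_{[0,1]}|Q|$. For $r>1$, the polynomials $Q$ of this form are exactly those of degree at most $s$ with $Q(t_0)=1$, where $t_0=-1/(r-1)$. We shall use

$$\tfrac12e^{2n/\sqrt r}\le T_n(1-2t_0)\le e^{2n/\sqrt{r-1}}. \tag{4.2}$$

This holds because $\operatorname{arccosh}(1-2t_0)=\log\frac{\sqrt r+1}{\sqrt r-1}$ lies between $2/\sqrt r$ and $2/\sqrt{r-1}$.

*Lower bound.* Order two gives $Q'(1)=1/(2r)$, so Theorem 4.3 yields $\delta\ge1/(4rs^2)$. We claim that

$$\delta\ge\frac{(\log s)^2}{8s^4}.$$

This is clear if $\delta\ge1/(8s^2)$. Otherwise $r>2$, and Theorem 4.3 with (4.2) gives

$$1=Q(t_0)\le s^{-2}e^{2s/\sqrt{r-1}} .$$

Hence $r\le2(r-1)\le2s^2/(\log s)^2$, and the claim follows from $\delta\ge1/(4rs^2)$. Lemma 4.2 now gives the stated bound.

*Upper bound.* Take $r=(s/(6\log s))^2$. We construct $Q=Q_1+Q_2$ of degree at most $s$ such that $Q(t_0)=1$, $Q(0)=0$ and

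$$Q=\Theta(\mu)+O(\mu^p),\qquad \Theta(\mu)=1-(1+\mu)\frac{1-e^{-\mu}}\mu .$$

The last condition is order $p$. The condition $Q(0)=0$ says that $\mu\varphi(\mu)\to1$ as $\mu\to\infty$, which is the Newton limit.

Let $Q_1$ be the multiple of $t(1-t)^pT_{s-p-1}(1-2t)$ with $Q_1(t_0)=1$. Then $Q_1=O(\mu^p)$. For large $s$, (4.2) gives $|Q_1|\le2rs^{-6}\le s^{-4}$ on $[0,1]$.

Next put $n=\lfloor(s-2)/(p-1)\rfloor$ and

$$Z=1-T_n(2t-1),\qquad Q_2=t(t-t_0)\sum_{j=1}^{p-1}\eta_jZ^j .$$

To choose the $\eta_j$, expand in the variable $y=n^2(1-t)$. Since $T_n'(1)=n^2$ and $0\le T_n^{(j)}(1)\le n^{2j}$, we have $Z=2y+\cdots$, with Taylor coefficients bounded independently of $n$.

Also $\Theta(0)=0$ and $\mu=y/(rn^2(1-y/n^2))$. So the function $\Theta/(t(t-t_0))$ vanishes at $y=0$, and its Taylor coefficients up to degree $p-1$ are $O(1/(rn^2))$. Matching these coefficients is a triangular system for the $\eta_j$, with diagonal entries $2^j$ and bounded entries elsewhere. Hence $\eta_j=O(1/(rn^2))$, with constants depending only on $p$.

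Since $0\le Z\le2$ on $[0,1]$, we conclude that $\delta=O(s^{-4}+1/(rs^2))=O((\log s)^2/s^4)$. Lemma 4.2 finishes the proof. ∎

Finally we return to LRKOPT. It allows indefinite Hessians, and accepts a step only if $I+rhG\succ0$.

**Theorem 4.5.** *The LRKOPT step has the following properties.*

*(i) On convex models, $\mathcal L\le1/400$ for $r=r_+$, and $1/13\le\mathcal L\le1/9$ for $r=r_-$.*

*(ii) For $r=r_-$, the infimum of $E$ over all $z\neq0$ and all symmetric $G$ with $I+rhG\succ0$ is*

$$1-\frac{a^2}{3w^2+2w+2a}=0.526\ldots, \tag{4.3}$$

*where $a=1+\sqrt2$ and $w$ is the positive root of $2w^3+w^2=a^2$.*

*(iii) For $r=r_+$, the step can increase the model although $I+rhG\succ0$.*

*Proof.* With $h=1$, $t=1/(1+r\mu)$ and $a=(1-r)/r$, we have

$$\varphi=\frac{1+r^2\mu}{(1+r\mu)^2}=rt(1+at),\qquad m_\nu=(1+at)\big(1-(1-\nu r)t\big). \tag{4.4}$$

(i) Here $0<t\le1$. For $r=r_+$ take $\nu=0.95$. Then $m_\nu$ is a concave quadratic in $t$, with endpoint values $1$ and $0.95$ and maximum below $1.042$. Thus $\ell_\nu\le1/400$.

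For $r=r_-$ take $\nu=2/3$. Then $m_\nu=(1+at)(1-at/3)$ lies in $[2/3,4/3]$, so $\ell_\nu\le1/9$. It equals $2/3$ at $\mu=0$, where $\ell_\nu=1/13$. It equals $4/3$ at $\mu=2+2\sqrt2$, where $\ell_\nu>1/11$. Lemma 4.1 gives all three bounds.

(ii) Now $a=1+\sqrt2$. Take $\nu=1/r$, so that $G+\nu I\succ0$. By (4.4), $m_\nu=1+at$ and

$$\ell_\nu=\frac{a^2}{\tau^2+\tau+2a+a^2/\tau},\qquad \tau=1+r\mu>0 .$$

The denominator is strictly convex in $\tau$. Its minimum is at $\tau=w$ and equals $3w^2+2w+2a$. Lemma 4.1(i) shows that $E$ is at least (4.3).

For sharpness, let $\mu_*=(w-1)/r>0$ and let $\nu$ be slightly smaller than $1/r$. Take $G=\mathrm{diag}(\mu_*,-\nu)$ and $z=(1,0)$. Since $m_\nu(\mu_*)>1$, there is a point $y$ with first component $-1/(\mu_*+\nu)$ and $\|y\|=\|\xi\|$. It satisfies

$$q(y)=-\frac12\Big[\frac1{\mu_*+\nu}+\nu\varphi(\mu_*)^2\Big].$$

Hence $E\le1-\ell_\nu(\mu_*)$, and this tends to (4.3) as $\nu\uparrow1/r$.

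(iii) Take one variable, with $G=\mu$ slightly below $-1/r^2$. Since $r>1$, we have $1+r\mu>0$. By (4.4), $\varphi(\mu)$ is small and negative. Therefore $q(\xi)=z^2\varphi(\mu)(\mu\varphi(\mu)/2-1)>0$. ∎

The bound in (ii) includes the hard case of the trust region problem, where the gradient is orthogonal to the direction of most negative curvature.

## 5. Comparison of the Constants

Table 1 collects the worst-case ratios. The decimals are evaluations of the formulas above. The two entries equal to one follow from Lemma 4.1(i) with $\nu=1$.

Table 1: Worst-case fraction of the best decrease at the same distance

| Formula | Fully implicit, convex $f$, any run | One step, $G\succeq0$ | One step, $I+rhG\succ0$ |
|---|---|---|---|
| Backward Euler ($r=1$) | $\kappa_*\approx0.9438$ | $1$ | $1$ |
| (2.2) with $r_+$ | in $[0.776,\kappa_*)$ | at least $0.9975$ | negative |
| (2.2) with $r_-$ | $-\infty$ | in $[8/9,12/13]$ | $0.526\ldots$ |

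Both values of $r$ are B-stable and L-stable, so those properties do not decide between them. The ratio favors $r_+$ under convexity and $r_-$ in the presence of negative curvature.

We have not determined the exact value of $\kappa$ for $r_+$. The methods in Theorems 3.4 and 4.4 have large diagonal coefficients and serve to establish what is attainable. We do not claim that they are A-stable or efficient in practice.
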